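# On the Exact Class of Activation Functions that Preserve Correlations on the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Each layer of a wide random network transforms the correlation between two inputs by a function $f$. Hayou, Doucet and Rousseau (2018) proposed four sufficient conditions on the activation function for $f$ to approach the identity when the bias variance tends to zero along the edge of chaos. We replace them by conditions that are necessary and sufficient, assuming only that the activation has a weak derivative that is square integrable for Gaussian measures. The key step is a monotonicity formula, which shows that no activation has more than one critical initialization for a given positive bias variance. We then determine the depth at which correlations are lost and classify all non-degenerate limits of the iterates of $f$ as the bias vanishes. These limits form an explicit four-parameter family, and every member occurs. The characterization also corrects the earlier result: $|\mathrm{Tanh}|$ satisfies its hypotheses but not its conclusion, and Swish has no edge of chaos at small bias.

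## 1 Introduction

In a wide random network, the correlation between two inputs typically converges exponentially fast with depth, unless the bias and weight scales $(\sigma_b,\sigma_w)$ lie on the edge of chaos, or EOC (Poole et al., 2016; Schoenholz et al., 2017). Hayou et al. (2018) asked which activation functions $\phi$ allow this convergence to be slowed further. Their main result, Proposition 4, assumes that:

- (i) $\phi(0)=0$, $\phi(x)/x$ is bounded, and the one-sided derivatives at $0$ exist and are not both zero;
- (ii) the EOC has a point for every small $\sigma_b$;
- (iii) at these points the variance function is non-decreasing, and the limiting variance $q$ tends to $0$ with $\sigma_b$;
- (iv) the correlation function $f$ is convex.

It concludes that all input variances below $q$ converge to $q$, and that
$$\lim_{\sigma_b\to0,\ (\sigma_b,\sigma_w)\in\mathrm{EOC}}\ \sup_{x\in[0,1]}|f(x)-x|=0.\tag{1}$$

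Later work gave upper bounds for particular classes. Hayou et al. (2019, Proposition 4) bounded the supremum by $f''(1)/2$, for activations with a piecewise smooth second derivative that satisfy two global monotonicity conditions. Murray et al. (2022) treated bounded activations that are linear near the origin. Zhang et al. (2022) bounded the deviation for a whole network with a leaky ReLU or a smooth activation, and derived a differential equation in depth for leaky ReLUs. Li et al. (2022) and Li and Nica (2024) obtained stochastic and ordinary differential equations for shaped leaky ReLUs and shaped $C^4$ activations. Activations have also been sorted into classes by their Taylor coefficients (Roberts et al., 2022; Combette et al., 2026) or by the presence of a kink (Fernandez Sarmiento, 2026). To our knowledge, neither the exact range of validity of (1) nor the set of resulting large-depth limits was known.

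Our contribution has three parts. First, we prove that the critical initialization with a given $\sigma_b>0$ is unique for every activation (Proposition 1). Second, our main result (Proposition 3) characterizes the activations for which (1) holds. Third, we give matching bounds on the depth to which correlations survive (Proposition 4), classify all large-depth limits (Proposition 5), and compute the exact rate in (1) for the usual activations (Proposition 6). Like Hayou et al. (2018), we work at infinite width. The proofs are in Appendix A.

## 2 On wide random networks and their critical points

### 2.1 Setup and notations

Let $Z,Z_1,Z_2$ be independent standard Gaussian variables. An *activation function* is a non-affine, locally absolutely continuous $\phi:\mathbb R\to\mathbb R$ with $\mathbb E[\phi'(\sqrt qZ)^2]<\infty$ for all $q>0$. It is *ReLU-like* if it is linear on each of the half-lines $(-\infty,0]$ and $[0,\infty)$, with $\phi(0)=0$. Put
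$$V_0(q)=\mathbb E[\phi(\sqrt qZ)^2],\qquad V_1(q)=\mathbb E[\phi'(\sqrt qZ)^2],\qquad e(q)=q-\frac{V_0(q)}{V_1(q)}.$$

Take a fully connected network of widths $N_l$, with independent $\mathcal N(0,\sigma_w^2/N_{l-1})$ weights and $\mathcal N(0,\sigma_b^2)$ biases. At infinite width, the pre-activations of two inputs $a,b$ in layer $l$ are centred Gaussian, with variances $q^l_a,q^l_b$ and correlation $c^l_{ab}$. If $(U_a,U_b)$ denotes such a pair, the covariance in the next layer is $\sigma_b^2+\sigma_w^2\mathbb E[\phi(U_a)\phi(U_b)]$. In particular $q_a^{l+1}=F(q_a^l)$, where $F=\sigma_b^2+\sigma_w^2V_0$. When both variances equal a fixed point $q$ of $F$, we have $c^{l+1}_{ab}=f(c^l_{ab})$ with
$$f(x)=\frac1q\Big(\sigma_b^2+\sigma_w^2\,\mathbb E\big[\phi(\sqrt qZ_1)\,\phi\big(\sqrt q(xZ_1+\sqrt{1-x^2}Z_2)\big)\big]\Big).$$

**Definition 1.** A *critical point* is a triple $(\sigma_b,\sigma_w,q)$ of positive numbers with $F(q)=q$ and $\sigma_w^2V_1(q)=1$. Equivalently, $\sigma_b^2=e(q)$ and $\sigma_w^2=1/V_1(q)$. It is *on the EOC* if $q$ is also the limiting variance of small inputs, that is, if for some $K>0$ we have $F^{\circ l}(x)\to q$ for all $x\in[0,K]$.

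### 2.2 Behaviour of the variance and correlation functions at criticality

Let $(h_k)$ be the orthonormal Hermite polynomials and $\mu_k=\mathbb E[\phi(\sqrt qZ)h_k(Z)]$. For $q>0$ define
$$S=\sum_{k\ge1}k\mu_k^2,\qquad T=\sum_{k\ge2}(k-1)\mu_k^2,\qquad \Delta(q)=\frac TS,\qquad w_k(q)=\frac{(k-1)\mu_k^2}{T}\quad(k\ge2).\tag{2}$$
Here $T>0$ because $\phi$ is not affine.

Let $\mathcal P$ be the compact space of probability laws on $\{2,3,\dots\}\cup\{\infty\}$, in which convergence means convergence of each finite coordinate. Thus $w(q)\in\mathcal P$. For $w\in\mathcal P$ and $x\in[0,1]$, set
$$g_w=\sum_{2\le k\le\infty}w_k\ell_k,\qquad \ell_k(x)=1-x-\frac{x-x^k}{k-1},\qquad \ell_\infty(x)=1-x.\tag{3}$$

The following lemma comes from the Hermite expansion of $f$ (Daniely et al., 2016), which makes $f$ the generating function of a branching process (Liang and Tran-Bach, 2020). The idea of controlling $f$ by $f(0)$ is also used by Hayou et al. (2018) and Zhang et al. (2022).

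**Lemma 1.** *Let $\nu(q)=\mathrm{Var}(\phi'(\sqrt qZ))/V_1(q)$. Then $\nu/2\le\Delta\le\nu$. At a critical point, $f(x)=x+\Delta(q)g_{w(q)}(x)$ on $[0,1]$, this function is convex, and*
$$\sup_{x\in[0,1]}|f(x)-x|=f(0)=\Delta(q)=\frac{\sigma_b^2+\sigma_w^2\mu_0^2}{q}.\tag{4}$$

Our analysis of the EOC rests on the next identity.

**Proposition 1 (Monotonicity formula).** *Let $\phi$ be any activation function, $X=\sqrt qZ$ and $\theta=V_0(q)/(qV_1(q))$. Then*
$$e'(q)-\frac{e(q)}{2q}=\frac{\mathbb E\big[(\phi(X)-\theta X\phi'(X))^2\big]}{2V_0(q)}.\tag{5}$$
*The functions $e(q)/\sqrt q$ and $\sqrt q\,\Delta(q)$ are non-decreasing. Moreover:*

1. *Either there is no critical point, or there is exactly one for each $\sigma_b>0$, and $q$ is a continuous increasing function of $\sigma_b$.*
2. *If $\phi(0)=0$ and $\phi$ is not ReLU-like, then $e$ is an increasing bijection of $(0,\infty)$. So the second alternative holds, and $q\to0$ as $\sigma_b\to0$.*

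Hayou et al. (2018) studied $e$ near $0$ for bounded odd activations. Hayou et al. (2019) asked when $e$ is unbounded and proved this for Tanh-like activations. Part 2 settles the question for all activations with $\phi(0)=0$. The proof of (5) completes a square, in the manner of frequency monotonicity formulas for the heat equation (Poon, 1996).

## 3 Edge of Chaos

### 3.1 Activation functions with a kink at the origin

**Proposition 2.** *Suppose that $\phi(0)=0$, that $\phi$ is not ReLU-like, and that $\phi'$ has one-sided limits $\lambda,\beta$ at $0$, not both zero. Then, along the critical points,*
$$\lim_{\sigma_b\to0}\ \sup_{x\in[0,1]}|f(x)-x|=\frac{(\lambda-\beta)^2}{\pi(\lambda^2+\beta^2)}.$$

*Example.* The function $|\mathrm{Tanh}|$ satisfies (i). It satisfies (ii) and (iii), since these involve only $V_0$ and $V_1$, which are those of Tanh. It satisfies (iv) by Lemma 1. Yet the limit above is $2/\pi$, so (i)–(iv) do not imply (1). The proof in Hayou et al. (2018) takes $f(0)=\sigma_b^2/q$, omitting the term $\mu_0^2$ in (4). The smoothness assumption of their 2019 paper excludes this example.

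### 3.2 The exact class of activation functions

We measure how far $\phi$ is from being affine on $[-r,r]$ by
$$\omega(r)=1-\frac{(\phi(r)-\phi(-r))^2}{2r\int_{-r}^r\phi'(x)^2\,dx}\in[0,1],$$
with $\omega(r)=1$ if the integral vanishes.

**Proposition 3 (Main Result).** *For an activation function $\phi$, the following are equivalent.*

**(A)** *The EOC has a point for every sufficiently small $\sigma_b>0$, and (1) holds.*

**(B)** *The following three conditions hold:*

- *(B1) $\phi(0)=0$;*
- *(B2) $\omega(r)\to0$ as $r\to0$;*
- *(B3) $V_0'(q)\le V_1(q)$ for all sufficiently small $q>0$.*

*In that case the point of the EOC is unique and $q\to0$ as $\sigma_b\to0$. For small $\sigma_b$, $F$ is increasing on $[0,q]$, and $F^{\circ l}(x)\uparrow q$ for every $x\in[0,q]$.*

*If the EOC is replaced in (A) by the set of all critical points, then (A) is equivalent to (B1) and (B2).*

Thus hypotheses (iii) and (iv) can be dropped, and the existence assumption (ii) becomes an explicit inequality. Condition (B2) holds when $\phi'$ is continuous and non-zero at $0$. It also allows an infinite slope, as for $\phi(x)=x\log(1/|x|)$ near $0$.

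Condition (B3) says that $F'(q)\le1$ at the critical points, the usual local stability condition (Roberts et al., 2022). Formula (5) is what turns this local condition into attraction of the whole interval $[0,q]$.

### 3.3 Propagation through many layers

For $w\in\mathcal P$, let $\Phi^w_t(x)$ solve $\partial_t\Phi=g_w(\Phi)$ with $\Phi_0=x\in[0,1]$.

**Proposition 4.** *At a critical point with $\Delta=\Delta(q)\le1/2$, for all $x\in[0,1]$ and $L\ge0$,*
$$(1-x)(1-\Delta)^L\le1-f^{\circ L}(x)\le\frac{1-x}{1+L\Delta(1-x)},$$
$$0\le f^{\circ L}(x)-\Phi^{w(q)}_{L\Delta}(x)\le2\Delta(1-x).$$
*If (B) holds and $\sigma_b$ is small, then for every $\epsilon\in(0,1]$ and all inputs with $q^1_a,q^1_b\in[\epsilon q,q]$,*
$$|c^{L+1}_{ab}-c^1_{ab}|\le8L\Delta/\epsilon.$$

Hence $f^{\circ L}$ tends to the identity exactly when $L\Delta\to0$, and to the constant $1$ exactly when $L\Delta\to\infty$. The last bound covers inputs of different norms whose variances have not yet converged. We now identify all the intermediate limits.

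**Definition 2.** A law $w\in\mathcal P$ is *admissible with index* $\alpha\in[1,\infty)$ if
$$(k-1)(k+2)\,w_{k+2}=(k-\alpha)^2\,w_k\qquad\text{for all integers }k\ge2.\tag{6}$$

The ratio in (6) is $1-(2\alpha+1)/k+O(k^{-2})$, so its solutions are $O(k^{-\alpha-1/2})$ and are summable. For a given index, an admissible law is therefore determined by its masses on the even integers, on the odd integers and at $\infty$. These masses can be any three non-negative numbers with sum $1$. If $w_\infty<1$, then (6) determines $\alpha$ from $w$.

**Proposition 5 (Classification of the limits).**

1. *Let $\phi$ satisfy (B1) and (B2). Suppose that there are depths $L=L(\sigma_b)$ such that, along the critical points, $f^{\circ L}\to\Phi$ pointwise on $[0,1]$ as $\sigma_b\to0$, with $0<\Phi(0)<1$. Then $L\Delta$ converges to some $t\in(0,\infty)$, $w(q)$ converges to an admissible law $w$, and $\Phi=\Phi^w_t$. If $w_\infty<1$ and $\alpha$ is the index of $w$, then*
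$$\sup_{x\in[0,1]}|f(x)-x|=\sigma_b^{\,2-2/\alpha+o(1)}.$$
2. *Conversely, for every admissible $w$ and every $t>0$, the function $\Phi^w_t$ arises in this way from a $C^1$ activation satisfying (B). Distinct pairs $(w,t)$ give distinct limits.*

Part 1 assumes no expansion of $\phi$ at the origin: the existence of a limit forces the power law. The leaky ReLU equation of Zhang et al. (2022), with $g(x)=\sqrt{1-x^2}-x\arccos x$, is the member of the family with index $1$ and masses $(1,0,0)$.

## 4 Results for common activation functions

**Proposition 6.** *Suppose that $\phi(0)=0$, $\phi'(0)\ne0$ and*
$$\phi'(x)/\phi'(0)=1+H'(x)+o(|x|^{\alpha-1})\qquad(x\to0),$$
*where $H\neq0$ is positively homogeneous of degree $\alpha>1$. Put $B_H=\mathbb E[H'(Z)^2-H(Z)^2]$ and $D_H=B_H+\mathbb E[H(Z)]^2$. Then $B_H>0$ and, along the critical points as $\sigma_b\to0$,*
$$\sigma_b^2\sim B_H\,q^\alpha,\qquad \sup_{x\in[0,1]}|f(x)-x|\sim D_H\,(\sigma_b^2/B_H)^{1-1/\alpha}.$$
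*If $w$ is the law that (2) associates with $H$, then $\sup_{L\ge0}\sup_{x\in[0,1]}|f^{\circ L}(x)-\Phi^w_{L\Delta}(x)|\to0$.*

**Table 1.** Behaviour along the critical points as $\sigma_b\to0$.

| $\phi$ | $H(x)$ | Equivalent of $\Delta$ | $\alpha$ | Masses (even, odd, $\infty$) | On the EOC |
|---|---|---|---|---|---|
| Tanh, Arctan | $-x^3/3$ | $(4/3)^{1/3}\sigma_b^{4/3}$ | 3 | $(0,1,0)$ | yes |
| ELU | $\frac12x^2\mathbf 1_{x<0}$ | $\frac{3\sqrt2}{8}\sigma_b$ | 2 | $(\frac23,\frac13,0)$ | yes |
| Softsign | $-x\lvert x\rvert$ | $\sigma_b$ | 2 | $(0,1,0)$ | yes |
| Swish | $x^2/2$ | $\sigma_b$ | 2 | $(1,0,0)$ | no |
| GELU | $\sqrt{2/\pi}\,x^2$ | $\sqrt{8/\pi}\,\sigma_b$ | 2 | $(1,0,0)$ | no |

The last column follows from (B3). For these activations, Gaussian integration by parts gives $V_0'(q)-V_1(q)=\mathbb E[(\phi\phi'')(\sqrt qZ)]$. In the first three rows, $\phi\phi''\le0$ almost everywhere. In the last two, Taylor's formula gives
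$$V_0'(q)-V_1(q)=\big(\phi'(0)\phi'''(0)+\tfrac12\phi''(0)^2\big)q+O(q^2),$$
and the coefficient is $1/8$ for Swish and $1/\pi$ for GELU.

So for all small $\sigma_b>0$, no choice of $\sigma_w$ puts Swish on the EOC, contrary to Proposition 6 of Hayou et al. (2018). This agrees with the instability at zero bias found by Roberts et al. (2022). Two other activations mentioned by Hayou et al. (2018) also fail (A): SELU violates (B2), and Softplus violates (B1).

## 5 Conclusion and Discussion

Lowering the bias along the EOC preserves correlations exactly when (B1)–(B3) hold. The depth reached is of order $1/\Delta$, which is $\sigma_b^{-4/3}$ for Tanh and $\sigma_b^{-1}$ for ELU. A network of depth $L$ thus has a non-degenerate limiting correlation when $\sigma_b$ is proportional to $L^{-3/4}$ or $L^{-1}$, respectively. Proposition 5 lists every limit that a fixed activation can produce in this way. These results concern infinitely wide networks at initialization, and we make no claim about finite width or training.

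## A Proofs

Throughout, $s=\sqrt q$ and $u(z)=\phi(sz)$. Inside expectations, $u$, $u'$ and $h_k$ are evaluated at $Z$, and $L^2$ refers to the law of $Z$.

Since $\phi(x)^2\le2\phi(0)^2+2|x|\int_{-|x|}^{|x|}\phi'^2$, we have $\phi(x)^2=O(e^{\delta x^2})$ for every $\delta>0$. This justifies the Gaussian integrations by parts below. Differentiating the Gaussian density shows that $V_0$, $V_1$ and the $\mu_k$ are smooth for $q>0$. Both $V_0$ and $V_1$ are positive there.

For $s\le1$ and $|x|\ge r\ge0$, the density of $sZ$ at $x$ is at most $s^{-1}e^{-r^2(s^{-2}-1)/2}$ times that of $Z$. Hence, as $s\to0$,
$$qV_1(q)\to0,\qquad \mathbb E\big[(1+\phi^2+\phi'^2)(sZ)\,\mathbf 1_{|sZ|>r}\big]=O(s^p)\quad\text{for all }r,p>0.\tag{7}$$
In particular $V_0(q)\to\phi(0)^2$.

### A.1 The correlation function: proof of Lemma 1

Integration by parts and the relation $zh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$ give
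$$\mathbb E[u'h_{k-1}]=\sqrt k\,\mu_k,\qquad s\,\partial_s\mu_k=\mathbb E[Zu'h_k]=k\mu_k+\sqrt{(k+1)(k+2)}\,\mu_{k+2}.\tag{8}$$
By Parseval's identity, $V_0=\sum_{k\ge0}\mu_k^2$ and $qV_1=\mathbb E[u'^2]=S$. Therefore
$$\Delta=1-\frac{\mathrm{Var}(u)}{qV_1},\qquad \frac{e(q)}q=\frac{T-\mu_0^2}{S}.\tag{9}$$
Also $\nu=S^{-1}\sum_{k\ge2}k\mu_k^2$, which lies between $\Delta$ and $2\Delta$.

At a critical point, $\sigma_w^2/q=1/S$ and $f(1)=1$. Mehler's formula states that
$$\mathbb E\big[h_j(Z_1)h_k(xZ_1+\sqrt{1-x^2}Z_2)\big]=x^k\mathbf 1_{j=k}.$$
It yields $1-f(x)=S^{-1}\sum_k\mu_k^2(1-x^k)$, and so
$$f(x)-x=\frac1S\sum_{k\ge2}\mu_k^2\big(k(1-x)-1+x^k\big)=\Delta\,g_{w(q)}(x).$$
Each $\ell_k$ is convex and $2$-Lipschitz on $[0,1]$. For finite $k$ we have $\ell_k(x)=\frac{1-x}{k-1}\sum_{j=1}^{k-1}(1-x^j)$. Thus, for every $w\in\mathcal P$,
$$g_w(0)=1,\qquad \frac{g_w(x)}{1-x}\ \text{is non-increasing},\qquad \frac{g_w(x)}{(1-x)^2}\ \text{is non-decreasing}\tag{10}$$
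on $[0,1)$. In particular $(1-x)^2\le g_w(x)\le1-x$. Together with (9), this proves (4). ∎

### A.2 Uniqueness of the critical point: proof of Proposition 1

Differentiating the densities gives
$$2qV_0'=\mathbb E[(Z^2-1)u^2]=2\,\mathbb E[Zuu'],\qquad 2q^2V_1'=\mathbb E[Z^2u'^2]-S.$$
Since $\mathbb E[u^2]=V_0=\theta S$,
$$\Big(\frac{V_0}{V_1}\Big)'=\frac{2\,\mathbb E[Zuu']-\theta\,\mathbb E[Z^2u'^2]+\theta S}{2S}=\frac{1+\theta}2-\frac{\mathbb E[(u-\theta Zu')^2]}{2V_0}.$$
As $1-\theta=e(q)/q$, this is (5). Hence $e(q)/\sqrt q$ is non-decreasing.

Let $e_c$ be the function $e$ of the activation $\phi-c$. By (9), $\sqrt q\,\Delta(q)=\max_{c\in\mathbb R}e_c(q)/\sqrt q$. This is a maximum of non-decreasing functions, so it is non-decreasing.

*Part 1.* If the open set $\{e>0\}$ is empty, there is no critical point. Otherwise, by monotonicity, it is an interval $(q_0,\infty)$ with $q_0\ge0$, and $e(q)\to\infty$ as $q\to\infty$. On this interval $e'>0$ by (5). Moreover $e(q)\to0$ as $q\downarrow q_0$: by continuity if $q_0>0$, and because $e(q)\le q$ if $q_0=0$. So $e$ is an increasing homeomorphism from $(q_0,\infty)$ onto $(0,\infty)$.

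*Part 2.* An odd, locally absolutely continuous function $v$ with $v,v'\in L^2$ has mean zero. Its Hermite expansion then gives $\mathbb E[v^2]\le\mathbb E[v'^2]$, with equality only if $v$ is linear. Apply this to the two odd functions that agree with $u$ on $[0,\infty)$ and on $(-\infty,0]$, respectively. They are locally absolutely continuous because $u(0)=0$. Averaging the two inequalities gives $V_0\le qV_1$, with equality only if $\phi$ is ReLU-like. Hence $e>0$ everywhere, and $q_0=0$. ∎

### A.3 The exact class: proofs of Propositions 2 and 3

**Proof of Proposition 2.** By Proposition 1, $q\to0$. Let $\phi_0$ be the function that vanishes at $0$ and has slopes $\lambda$ and $\beta$ on the two half-lines. By (7) and dominated convergence, $u/s\to\phi_0$ and $u'/s\to\phi_0'$ in $L^2$. We have
$$\mathbb E[\phi_0(Z)^2]=\mathbb E[\phi_0'(Z)^2]=\frac{\lambda^2+\beta^2}2,\qquad \mathbb E[\phi_0(Z)]^2=\frac{(\lambda-\beta)^2}{2\pi}.$$
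The claim follows from (4) and (9). ∎

**Lemma 2.** *$\Delta(q)\to0$ as $q\to0$ if and only if (B2) holds.*

*Proof.* By Lemma 1 we may replace $\Delta$ by $\nu$. Write $\|v\|_r^2=\frac1{2r}\int_{-r}^rv^2$, and let $m(r)$ be the mean of $\phi'$ on $[-r,r]$. Then
$$\omega(r)=\min_c\|c\phi'-1\|_r^2,\qquad \nu(s^2)=\min_c\mathbb E[(c\phi'(sZ)-1)^2].$$
The density of $Z$ exceeds $1/6$ on $[-1,1]$, so $\omega(s)\le3\nu(s^2)$. This proves that (B2) is necessary.

Conversely, assume (B2) and fix $\delta\in(0,1/2)$. There is $r_0>0$ such that, for $r\le r_0$, we have $m(r)\ne0$ and $\sqrt2\,\|\phi'-m(r)\|_r\le\delta|m(r)|$. For such $r$,
$$|m(r/2)-m(r)|\le\|\phi'-m(r)\|_{r/2}\le\delta|m(r)|,$$
and hence $|m(r)|\le2|m(r/2)|$.

Let $s\le r_0$, and let $J$ be the largest integer with $2^Js\le r_0$. For $0\le j\le J$ we get $|m(2^js)|\le2^j|m(s)|$, and by telescoping
$$\|\phi'-m(s)\|_{2^js}\le3\delta\,2^j|m(s)|.$$
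Summing over $\{|Z|\le1\}$ and the shells $\{2^{j-1}<|Z|\le2^j\}$ gives
$$\mathbb E\Big[\Big(\frac{\phi'(sZ)}{m(s)}-1\Big)^2\mathbf 1_{|Z|\le2^J}\Big]\le18\,\delta^2\sum_{j\ge0}8^je^{-4^j/8}.$$
On the complementary event, $|sZ|>r_0/2$. Also $|m(s)|\ge(s/r_0)\min_{[r_0/2,r_0]}|m|$, and this minimum is positive. By (7), the complementary event contributes $o(1)$. So $\limsup_{q\to0}\nu(q)\le C\delta^2$ for an absolute constant $C$, and $\delta$ is arbitrary. ∎

**Proof of Proposition 3.**

*Step 1: critical points.* Suppose that critical points exist and that (1) holds along them. As $\sigma_b\downarrow0$, $q$ decreases to the number $q_0$ of Section A.2. If $q_0>0$, continuity gives $\Delta(q_0)=0$, contradicting $T>0$. So $q_0=0$. Then $V_0<qV_1$ for all $q$, and (7) gives (B1). Since $\Delta(q)\to0$ as $q\to0$, Lemma 2 gives (B2).

Conversely, assume (B1) and (B2). A non-affine ReLU-like function has constant $\omega>0$, so $\phi$ is not ReLU-like. Proposition 1 gives a unique critical point for each $\sigma_b$, with $q\to0$ as $\sigma_b\to0$. Lemmas 1 and 2 then give (1) along these points. This proves the last assertion of the proposition.

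By uniqueness of the critical point, it remains to prove the following under (B1) and (B2): the critical points with small $q$ are all on the EOC if and only if (B3) holds.

*Step 2: $V_0$ is increasing near $0$.* From $qV_0'=\mathbb E[Zuu']$, (8) and Parseval's identity,
$$q(V_0'-V_1)=\sum_{k\ge0}\sqrt{(k+1)(k+2)}\,\mu_k\mu_{k+2}.$$
Since $e>0$, (9) gives $\mu_0^2<T$. Therefore $\sum_{k\ne1}(k+1)\mu_k^2\le4T$, and also $\sum_{k\ge2}k\mu_k^2\le2T$. The Cauchy–Schwarz inequality, applied to the terms $k\neq1$, gives
$$\Big|\frac{V_0'}{V_1}-1-\frac{\sqrt6\,\mu_1\mu_3}{S}\Big|\le3\Delta.\tag{11}$$
As $\mu_1^2\le S$ and $2\mu_3^2\le T$, we obtain $|V_0'/V_1-1|\le\sqrt{3\Delta}+3\Delta\to0$. Hence $V_0$ is strictly increasing on some interval $[0,q_*]$, with $V_0(0)=0$.

*Step 3: (B3) is necessary.* Take a point of the EOC with $q\le q_*$, and put $x_l=F^{\circ l}(0)$. Since $F(0)>0$ and $F$ is strictly increasing on $[0,q]$, the sequence $(x_l)$ increases and stays strictly below $q$. It converges to $q$ by Definition 1. Thus
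$$\frac{V_0'(q)}{V_1(q)}=F'(q)=\lim_{l\to\infty}\frac{q-x_{l+1}}{q-x_l}\le1.$$

*Step 4: (B3) is sufficient.* Decrease $q_*$ so that $V_0'\le V_1$ on $(0,q_*]$. Let
$$F_r(x)=e(r)+\frac{V_0(x)}{V_1(r)}$$
be the variance function of the critical point with variance $r$. Differentiating $F_r(r)=r$ gives
$$e'(r)+V_0(r)\,(1/V_1)'(r)=1-\frac{V_0'(r)}{V_1(r)}.$$
For $0<x<r\le q_*$, put $\tau=V_0(x)/V_0(r)\in(0,1)$. Then
$$\partial_rF_r(x)=(1-\tau)\,e'(r)+\tau\Big(1-\frac{V_0'(r)}{V_1(r)}\Big)>0,$$
because $e'(r)>0$ by (5). Integrating in $r$ yields $F_q(x)>F_x(x)=x$ for $0<x<q\le q_*$. Also $F_q(0)=e(q)>0$.

So $F_q$ is continuous and increasing on $[0,q]$, fixes $q$, and lies strictly above the diagonal on $[0,q)$. Every orbit in $[0,q]$ therefore increases to $q$. The critical point is on the EOC, and the remaining assertions hold. ∎

### A.4 Propagation through many layers: proof of Proposition 4

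We may assume $x<1$. Put $y_l=1-f^{\circ l}(x)$ and $\psi(y)=\Delta\,g_{w(q)}(1-y)$, so that $y_{l+1}=y_l-\psi(y_l)$. By (10), $\psi$ is increasing, $\psi(y)/y^2$ is non-increasing, and $\Delta y^2\le\psi(y)\le\Delta y$. Hence $y_{l+1}\ge(1-\Delta)y_l$ and $1/y_{l+1}\ge1/y_l+\Delta$. This proves the first pair of inequalities.

Let $Y(t)=1-\Phi^{w(q)}_{t\Delta}(x)$, which solves $Y'=-\psi(Y)$, and let $p_l=\psi(y_l)/y_l\le1/2$. The two monotonicity properties of $\psi$ give
$$1\le\int_{y_{l+1}}^{y_l}\frac{dy}{\psi(y)}\le\frac{y_l^2}{\psi(y_l)}\Big(\frac1{y_{l+1}}-\frac1{y_l}\Big)=\frac1{1-p_l}\le1+2p_l\le1+2\log\frac{y_l}{y_{l+1}}.$$
So $y_L=Y(L+\tau)$ for some $0\le\tau\le2\log(y_0/y_L)$. Since $Y'\ge-\Delta Y$,
$$y_L\le Y(L)\le y_Le^{\Delta\tau}\le y_0^{2\Delta}y_L^{1-2\Delta}\le y_L+2\Delta y_0.$$
This proves the second pair.

For the last bound, put $\delta=\Delta/\epsilon$. It suffices to show that $|c^{l+1}_{ab}-c^l_{ab}|\le8\delta$, and we may assume $\delta\le1/4$. By Proposition 3, the variances stay in $[\epsilon q,q]$, and $F(v)\ge v$ on this interval. For $v\in[\epsilon q,q]$, Proposition 1 gives $\Delta(v)\le\Delta/\sqrt\epsilon\le\delta$.

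Evaluate $\mu_k,S,T$ at the variance $v$. Then $\mu_1^2\ge S-2T>0$, so $\mu_1$ has constant sign on $[\epsilon q,q]$. Using $\sigma_b^2\le q\Delta$, $\sum_{k\ne1}\mu_k^2\le2T$ and $V_0\ge S-T$, we get
$$\eta(v):=\frac{\sigma_b^2+\sigma_w^2\sum_{k\ne1}\mu_k^2}{F(v)}\le\frac{\sigma_b^2}{v}+\frac{2T}{S-T}\le\delta+\frac{2\delta}{1-\delta}\le4\delta.$$
Let $\eta_a=\eta(q^l_a)$ and $\eta_b=\eta(q^l_b)$. Expand the next covariance by Mehler's formula, and apply the Cauchy–Schwarz inequality to the bias term together with the terms $k\ne1$. This gives
$$\big|c^{l+1}_{ab}-\sqrt{(1-\eta_a)(1-\eta_b)}\;c^l_{ab}\big|\le\sqrt{\eta_a\eta_b}.$$
Hence $|c^{l+1}_{ab}-c^l_{ab}|\le8\delta$. ∎

### A.5 Large-depth limits: proofs of Propositions 5 and 6

Since $\|\ell_k-\ell_\infty\|_\infty\le1/(k-1)$, the map $w\mapsto g_w$ is continuous from $\mathcal P$ to $C[0,1]$. It is injective, because the coefficient of $x^k$ in $g_w$ is $w_k/(k-1)$ for $k\ge2$. By Grönwall's lemma, $(w,t)\mapsto\Phi^w_t$ is continuous. By (10), $1-\Phi^w_t\le1/(1+t)$, so the continuity in $w$ is uniform over $t\ge0$. With Proposition 4, this gives
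$$\Delta\to0\ \text{ and }\ w(q)\to w\quad\Longrightarrow\quad\sup_{L\ge0}\big\|f^{\circ L}-\Phi^w_{L\Delta}\big\|_\infty\to0.\tag{12}$$

The next lemma uses a classical type of argument from iteration theory (Szekeres, 1958).

**Lemma 3.** *The map $(w,t)\mapsto\Phi^w_t$ is injective on $\mathcal P\times(0,\infty)$.*

*Proof.* Suppose $\Phi=\Phi^w_t=\Phi^{\tilde w}_{\tilde t}$, and put $\gamma=tg_w$ and $\tilde\gamma=\tilde tg_{\tilde w}$. For $x<1$,
$$\int_x^{\Phi(x)}\frac{dy}{\gamma(y)}=\int_x^{\Phi(x)}\frac{dy}{\tilde\gamma(y)}=1.$$
Differentiation gives $\gamma\circ\Phi=\Phi'\gamma$, and the same for $\tilde\gamma$. So $R=\gamma/\tilde\gamma$ satisfies $R\circ\Phi=R$.

Let $x_n=\Phi^{\circ n}(0)$, which increases to $1$, and let $p(x)=\gamma(x)/(1-x)$, which is non-increasing. We claim that $p(x_{n+1})/p(x_n)\to1$. This is clear if $p(1^-)>0$. Otherwise (10) gives
$$1\ge\frac{p(x_{n+1})}{p(x_n)}\ge\frac{1-x_{n+1}}{1-x_n}\ge e^{-p(x_n)}\to1.$$
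The same holds for $\tilde\gamma$. Hence the ratio $\max R/\min R$ over $[x_n,x_{n+1}]$ tends to $1$. By invariance this ratio does not depend on $n$, so $R$ is constant. The integral identities give $R=1$. Evaluating at $0$ gives $t=\tilde t$, and then $w=\tilde w$. ∎

**Lemma 4.** *Assume (B1), (B2) and $w(q)\to w$ as $q\to0$. Then $w$ is admissible. If $w_\infty<1$ and $\alpha$ is its index, then $\Delta=s^{2\alpha-2+o(1)}=\sigma_b^{2-2/\alpha+o(1)}$.*

*Proof.* The point mass at $\infty$ is admissible, so suppose $w_n>0$ for some finite $n$. Then $\mu_n\ne0$ for small $s$. For $k\ge2$, the continuous function $\mu_k/\mu_n$ has a square that converges to $(n-1)w_k/((k-1)w_n)$. It therefore has a limit $\zeta_k$ as $s\to0$. By (8),
$$s\,\partial_s\log|\mu_n|\to\alpha:=n+\sqrt{(n+1)(n+2)}\,\zeta_{n+2},$$
$$s\,\partial_s(\mu_k/\mu_n)\to(k-\alpha)\zeta_k+\sqrt{(k+1)(k+2)}\,\zeta_{k+2}.$$
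The second limit is zero, since otherwise $\mu_k/\mu_n$ would diverge logarithmically. Squaring the resulting relation between $\zeta_k$ and $\zeta_{k+2}$ gives (6).

Since $\Delta\to0$, we have $\mu_1^2\sim S$ and $\mu_3/\mu_1\to0$. So (8) gives $s\,\partial_s\log|\mu_1|\to1$. Consequently
$$\Delta\sim\frac{(n-1)\mu_n^2}{w_n\,\mu_1^2}=s^{2\alpha-2+o(1)},$$
which forces $\alpha\ge1$. If $\alpha=1$, then $\sigma_b\le s$ gives $\Delta=\sigma_b^{o(1)}$.

Let $\alpha>1$. Both $\mu_0$ and $\mu_n$ tend to $0$, and $s\,\partial_s\mu_0=\sqrt2\,\mu_2$. L'Hôpital's rule gives $\mu_0/\mu_n\to\sqrt2\,\zeta_2/\alpha$. By (9),
$$\frac{\sigma_b^2}{q\Delta}=1-\frac{\mu_0^2}T\to1-\frac{2w_2}{\alpha^2}.$$
To see that this limit is positive, consider the activation $|x|^\alpha$, whose coefficients satisfy $s\,\partial_s\mu_k=\alpha\mu_k$. By (8), its law $w^*$ is the admissible law of index $\alpha$ carried by the even integers, and its ratio $\mu_0^2/T$ equals $2w_2^*/\alpha^2$. This ratio is less than $1$, by (9) and part 2 of Proposition 1. Since $w_2\le w_2^*$, the limit is positive.

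Thus $\sigma_b^2=s^{2\alpha+o(1)}$, and the lemma follows. ∎

**Proof of Proposition 5, part 1.** By Proposition 3, $q\to0$ and $\Delta\to0$. Proposition 4 at $x=0$ gives
$$\frac{L\Delta}{1+L\Delta}\le f^{\circ L}(0)\le L\Delta.$$
So $(w(q),L\Delta)$ eventually stays in a compact subset of $\mathcal P\times(0,\infty)$. By (12), every limit point $(w,t)$ satisfies $\Phi^w_t=\Phi$. By Lemma 3 there is only one limit point, so the pair converges. Lemma 4 completes the proof. ∎

**Proof of Proposition 5, part 2.** Distinctness is Lemma 3. Let $w$ be admissible with index $\alpha$, and put $\rho(r)=r^{\alpha-1}/(1+\log^2r)$ for $r>0$. For constants $A_1,A_2,A_3\ge0$, not all zero, define $\phi$ by $\phi(0)=0$ and
$$\phi'(x)=1+\rho(|x|)\big(A_1\,\mathrm{sgn}(x)+A_3\sin(1/x)\big)-\int_0^{|x|}\big(A_2\rho(r)+\rho(r)^{3/2}\big)\frac{dr}r.$$
The integral converges. The function $\phi'$ is continuous, has polynomial growth and equals $1$ at $0$. So (B1) and (B2) hold, $\mu_1\sim s$ and $S\sim s^2$.

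*The limit of $w(q)$.* As $s\to0$ we have $\rho(sr)/\rho(s)\to r^{\alpha-1}$, and this ratio is at most $2r^{\alpha-1}(1+\log^2r)$. By dominated convergence, there are constants $c_s$ such that
$$\frac{\phi'(s\,\cdot)-c_s}{\rho(s)}=A_1P-A_2Q+A_3\xi_s+o(1)\quad\text{in }L^2,$$
where
$$P(z)=\mathrm{sgn}(z)|z|^{\alpha-1},\qquad Q(z)=\int_1^{|z|}r^{\alpha-2}dr,\qquad \xi_s(z)=|z|^{\alpha-1}\sin\frac1{sz}.$$
The Riemann–Lebesgue lemma in the variable $1/z$ shows that $\xi_s\to0$ weakly in $L^2$, and that $\mathbb E[\xi_s^2]\to\frac12\mathbb E|Z|^{2\alpha-2}$.

By (8), $T=s^2\,\mathcal T(\phi'(s\,\cdot))$, where
$$\mathcal T(v)=\sum_{k\ge2}\Big(1-\frac1k\Big)\mathbb E[vh_{k-1}]^2=\mathrm{Var}(v)-\sum_{k\ge2}\frac1k\,\mathbb E[vh_{k-1}]^2.$$
The last sum is continuous along weakly convergent sequences, since $1/k\to0$. Hence
$$\frac{T}{s^2\rho(s)^2}\to A_1^2\,\mathcal T(P)+A_2^2\,\mathcal T(Q)+\tfrac12A_3^2\,\mathbb E|Z|^{2\alpha-2}.\tag{13}$$
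For each fixed $k\ge2$,
$$\frac{(k-1)\mu_k^2}{s^2\rho(s)^2}\to\Big(1-\frac1k\Big)\mathbb E[(A_1P-A_2Q)h_{k-1}]^2.$$
So $w(q)$ converges. As $P$ is odd and $Q$ is even, the masses of its limit on the even integers, on the odd integers and at $\infty$ are proportional to the three terms in (13). Neither $P$ nor $Q$ is constant, so $\mathcal T(P),\mathcal T(Q)>0$. We can therefore choose $A_1,A_2,A_3$ so that these masses are those of $w$.

If $w_\infty=1$, the limit is $w$. Otherwise, (13) gives $\Delta\asymp\rho(s)^2=s^{2\alpha-2+o(1)}$, so by Lemma 4 the limit is admissible with index $\alpha$. It has the same three masses as $w$, and so equals $w$. By (12), $f^{\circ L}\to\Phi^w_t$ for $L=\lfloor t/\Delta\rfloor$.

*Condition (B3).* Only the even part of $\phi'$ contributes to $\mu_3$. By (8), integration by parts and Fatou's lemma, there is $c>0$ such that for small $s$,
$$\frac{\sqrt6\,\mu_3}s=\mathbb E[(Z^2-1)\phi'(sZ)]=-\mathbb E\big[(A_2\rho+\rho^{3/2})(s|Z|)\big]\le-c\,\rho(s)^{3/2}.$$
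Since $\Delta=O(\rho(s)^2)$ by (13), inequality (11) gives
$$\frac{V_0'}{V_1}-1\le-\frac c2\,\rho(s)^{3/2}+O(\rho(s)^2).$$
The right side is negative for small $s$, because $\rho(s)\to0$. ∎

**Proof of Proposition 6.** Multiplying $\phi$ by a non-zero constant changes none of $e$, $\Delta$ and $w(q)$, so assume $\phi'(0)=1$. Conditions (B1) and (B2) hold, so $q\to0$. Part 2 of Proposition 1, applied to $H$, gives $B_H>0$.

By (7) and dominated convergence, $s^{-\alpha}(u(z)-sz)$ converges to $H$ in $L^2$, and its derivative converges to $H'$ in $L^2$. Therefore $s^{-\alpha}\mu_k\to\mathbb E[H(Z)h_k(Z)]$ for $k\ne1$, and
$$S\sim s^2,\qquad s^{-2\alpha}T\to\mathbb E[H'(Z)^2]-\mathrm{Var}(H(Z))=D_H.$$
It follows that $\Delta\sim D_Hq^{\alpha-1}$ and $w(q)\to w$, and (9) gives $\sigma_b^2\sim B_Hq^\alpha$. The remaining assertions follow from (4) and (12). ∎
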